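# The Price of an Unknown Propensity Score Link in Treatment Effect Estimation with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** An index model for the propensity score becomes more robust when its link is left unspecified. We determine what this costs in estimating the average treatment effect from $n$ observations on $p\le n^{1-\epsilon}$ covariates, with no outcome model and no sparsity. We assume bounded outcomes, sub-Gaussian covariates, strict overlap, links with uniformly bounded derivatives of each order, and index coefficients of bounded norm that are well identified once the link is given. With a known link, root-$n$ estimation is possible throughout this range. With an unknown link and any fixed number of indices, we construct an estimator with error of order $n^{-1/2}+pn^{-5/4+o(1)}$. For a single index, no estimator improves on $n^{-1/2}+pn^{-5/4}$ once the model contains two increasing links of different shape, such as the logit and the probit. Two candidate links thus cost as much as an infinite-dimensional family, up to a factor $n^{o(1)}$, and the critical dimension is $n^{3/4}$. For $p\le n^{3/4-\epsilon}$ and nondegenerate variance, the estimator is asymptotically normal, and it is efficient when given any consistent outcome regression. We do not give a polynomial-time implementation.

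**Key words:** Average treatment effect; Dimension reduction; Link misspecification; Minimax rate; Multiple robustness; Propensity score.

## 1. Introduction

In an observational study, treatment assignment is often easier to model than the outcome. Inverse probability weighting exploits this, but it inherits any error in the propensity score model, including an error in the link. Liu, Ma, and Wang (2018) proposed to let the propensity score depend on a few linear combinations of the covariates through an unspecified function, and to leave the outcome unmodeled. They aimed at robustness together with the ability to handle many covariates. They also asked whether their model is always at least as efficient as a correct parametric submodel.

Their theory keeps the number $p$ of covariates fixed, as does that of Ghosh et al. (2021) and Huang et al. (2022). For fixed $p$, an unknown smooth link does not affect the rate of convergence. Likewise, multiply robust estimators (Han and Wang, 2013) protect against a finite list of propensity score models at the root-$n$ rate. We ask whether robustness to the link remains free when $p$ is large.

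Several lines of work allow $p$ to grow. For a known logistic link and no outcome model, bias correction extends root-$n$ inference from $p\ll n^{1/2}$ to $p\ll n^{2/3}$ (Su et al., 2023; Lin et al., 2024). Higher-order expansions reach nearly linear dimension for smooth functionals in other models (Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). Chen et al. (2024) treat $p$ proportional to $n$, mainly for Gaussian covariates, with specified links and an outcome model. Ma et al. (2019) and Wang and Shah (2024) rely on sparsity. When one nuisance function belongs to a general class and the other is unrestricted, Gu et al. (2026) obtain a remainder equal to the squared stochastic error of the class. For a class with $p$ free parameters this is $p/n$, which again requires $p\ll n^{1/2}$. To our knowledge, the cost of an unknown link has not been determined.

We determine it for $p\le n^{1-\epsilon}$, under the smoothness, tail, overlap and identification conditions of Section 2.1. For a single index, the results are as follows.

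| Knowledge of the link | Minimax error | Critical exponent of $p$ for root-$n$ estimation |
|---|---|---|
| One known increasing link | $n^{-1/2}$ | at least $1$ |
| One of two increasing links of different shape | $n^{-1/2}+pn^{-5/4}$, up to logarithms in the second term | $3/4$ |
| Any smooth family containing two such links | $n^{-1/2}+pn^{-5/4+o(1)}$ | $3/4$ |

The upper bounds hold for any fixed number of indices and do not require monotone links. The lower bound holds even when the covariates are known to be standard normal. It shows that root-$n$ multiple robustness can be impossible although each candidate model separately admits a root-$n$ estimator. On the other hand, an analyst who hesitates between two links loses no further power of $n$ by adopting a smooth semiparametric model.

The construction borrows three ideas. Unbiased estimation of Taylor terms from independent observations is standard in higher-order debiasing (Robins et al., 2008; Koltchinskii and Li, 2023). Our outcome adjustment is a form of multiaccuracy (Hébert-Johnson et al., 2018), obtained by defensive forecasting (Vovk et al., 2005), and it plays the role of the balancing constraints of Wang and Shah (2024) and Gu et al. (2026). The reduction from a union of models to pairs follows Cai and Low (2004) and Juditsky and Nemirovski (2020). The new steps are a comparison of two links after their tangent directions have been removed, and an inequality that bounds the distance between two mixtures by how well their difference can be predicted.

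Section 2 constructs the estimator and Section 3 states the results. Section 4 treats the logit and the probit, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. A Link-Robust Estimator of the Average Treatment Effect

### 2.1. *Notation and Setup*

We observe $n$ independent copies of $O=(X,T,Y)$, with $X\in\mathbb R^p$ and $T\in\{0,1\}$. The vector $X$ may include an intercept. Let $\pi(x)=\mathrm{pr}(T=1\mid X=x)$ and $m_t(x)=E(Y\mid X=x,T=t)$. The target is
$$\tau=E\{m_1(X)-m_0(X)\},$$
which is the average treatment effect under consistency and unconfoundedness.

We write $P$ for integration over a new observation, $\|\cdot\|_q$ for the $L^q(P)$ norm, and $\|\cdot\|=\|\cdot\|_2$. Euclidean and Frobenius norms are written $|\cdot|$. We identify $p\times d$ matrices with vectors when convenient.

Fix $d$. A *smooth family* $\mathcal G$ is a set of functions $g:\mathbb R^d\to[c_0,1-c_0]$, where $c_0>0$, such that $\sup_{g\in\mathcal G}\|\nabla^kg\|_\infty<\infty$ for every $k$. We call its members links. Fix $L,\kappa>0$ and a known set $\mathcal B\subset\{B\in\mathbb R^{p\times d}:|B|\le L\}$. The model $\mathcal P(\mathcal G)$ consists of the laws satisfying three conditions.

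- **(C1)** $Y\in[0,1]$, and $\|v^\top X\|_q\le L\sqrt q\,|v|$ for all $v$ and all $q\ge2$.
- **(C2)** $\pi(x)=g(B^\top x)$ for some $g\in\mathcal G$ and $B\in\mathcal B$.
- **(C3)** For these $g$ and $B$, $\|g(B'^\top X)-\pi(X)\|\ge\kappa|B'-B|$ whenever $B'\in\mathcal B$ or $|B'-B|\le\kappa$.

The regressions $m_0$ and $m_1$ are unrestricted. The law of $X$ is unknown and may be discrete.

Condition (C3) requires identification only *given the link*, and it is automatic for increasing single-index links. Indeed, let $d=1$, $g'>0$ and $P(XX^\top)\succeq I/L$. By (C1) and the Cauchy–Schwarz inequality, there is $K$ such that the event $\{|B^\top X|\le K,\ |B'^\top X|\le K\}$ carries half of $P\{(B'-B)^\top X\}^2$ whenever $|B'|\le L+1$. Hence (C3) holds for $\kappa\le\min\{1,(2L)^{-1/2}\inf_{|z|\le K}g'(z)\}$. No lower bound on the strength of confounding is needed.

Assume $p\le n^{1-\epsilon}$ with $0<\epsilon\le1/2$, and put
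$$\bar p=\max(p,n^{1/2}),\qquad h=(\bar p/n)^{1/2},\qquad r=\lceil2/\epsilon\rceil .$$
Then $n^{-1/4}\le h\le n^{-\epsilon/2}$ and $h^r\le1/n$.

Let $g^{(1)},\dots,g^{(M)}\in\mathcal G$ be a smallest $1/n$-net of $\mathcal G$ in the supremum norm on $\{|z|\le\log n\}$, and set $\ell=\log(nM)$. The entropy bound for Hölder balls (van der Vaart and Wellner, 1996, Theorem 2.7.1) gives $\log M\le C_k(\log n)^dn^{d/k}$ for every $k$. Thus $\ell=n^{o(1)}$, and $\ell=O(\log n)$ if $\mathcal G$ is finite.

We write $a\lesssim b$ for $a\le C\ell^Cb$, where $C$ depends only on $(\mathcal G,L,\kappa,\epsilon)$. In the upper bounds, $n$ is sufficiently large. A *fold* is a set of $N=\lfloor n/\ell^2\rfloor$ observations, and $\mathbb P_N$ denotes the average over a fold not used earlier, unless stated otherwise. We describe the estimation of $\mu=Pm_1$. For the control arm, replace $(T,g)$ by $(1-T,1-g)$. Put
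$$w=1/\pi,\qquad f_j=1/g^{(j)},\qquad\langle F,F'\rangle=P(TFF'),\qquad\|F\|_\pi^2=\langle F,F\rangle .$$
The norms $\|\cdot\|_\pi$ and $\|\cdot\|$ are equivalent on functions of $X$, and
$$\langle w-F,F'\rangle=P\{(1-TF)F'\}.\tag{2.1}$$

### 2.2. *Estimation of the Weights under a Candidate Link*

Let $\mathcal L(F)=TF(X)^2-2F(X)$. On the first fold, let $B_j$ minimize the average of $\mathcal L\{f_j(B'^\top\cdot)\}$ over $B'$ in a smallest $1/n$-net of $\mathcal B$. Define the pilot weight $U_j$ and its gradient $\xi_j$ by
$$U_j(x)=f_j(B_j^\top x),\qquad\xi_j(x)^\top\theta=\nabla f_j(B_j^\top x)^\top(\theta^\top x).$$
Let $S_{jk}=\{x:|U_j(x)-U_k(x)|>\delta\}$, where $\delta=\ell^{C_1}h$. On the second fold, compute
$$Z_{jk}=\mathbb P_N[1_{S_{jk}}\{\mathcal L(U_j)-\mathcal L(U_k)\}],\qquad\widehat H_j=\mathbb P_N(T\xi_j\xi_j^\top).$$
Retain the candidates in
$$J=\{j:\ \max_kZ_{jk}\le C_2\ell/N,\ \ \widehat H_j\succeq(c_0\kappa^2/2)I\}.$$
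If $J$ is empty, return zero.

For $j\in J$, define the polarized Taylor polynomial
$$W_j(\theta_1,\dots,\theta_r)=U_j+\xi_j^\top\theta_1+\Gamma_j(\theta_1,\dots,\theta_r),$$
$$\Gamma_j(\theta_1,\dots,\theta_r)(x)=\sum_{k=2}^r\frac1{k!}\nabla^kf_j(B_j^\top x)[\theta_1^\top x,\dots,\theta_k^\top x].$$
We write $W_j(\theta)$ when all arguments equal $\theta$. Start from the estimator $\theta=0$, and repeat the following update $r$ times. Compute independent copies $\theta_1,\dots,\theta_r$ of the current estimator from disjoint folds, and set
$$\theta^{\rm new}=\theta_1+\widehat H_j^{-1}\mathbb P_N[\xi_j\{1-TW_j(\theta_1,\dots,\theta_r)\}].\tag{2.2}$$
Let $\widehat W_j$ and $\widehat\Gamma_j$ be $W_j$ and $\Gamma_j$ evaluated at $r$ independent copies of the final estimator. One copy of $\widehat W_j$ uses a bounded number of folds.

### 2.3. *Robust Estimation of the Average Treatment Effect*

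*Removing tangent directions.* For each pair $j\le k$ in $J$, let
$$\phi=\big(\xi_j^\top,\ \xi_k^\top,\ \delta^{-1}(U_j-U_k)1_{S_{jk}^c}\big)^\top,\qquad H=P(T\phi\phi^\top).$$
Let $\widehat H$ be the empirical version of $H$ on the second fold. Put $\lambda=\ell^{C_3}h^2$, $G=H+\lambda I$ and $\widehat G=\widehat H+\lambda I$. Define a ridge residual operator and its unbiased estimator by
$$AF=F-\phi^\top\widehat G^{-1}P(T\phi F),\qquad\widehat AF=F-\phi^\top\widehat G^{-1}\mathbb P_N(T\phi F).$$
We suppress their dependence on the pair.

*Adjusting the outcome.* Consider, over all pairs, the functions
$$t\{W_j(\theta)-W_k(\theta')\}+\phi^\top c,\qquad|\theta|,|\theta'|\le1.\tag{2.3}$$
Let $\mathcal F$ consist of those with $|t|\le n$, $|c|\le n^2$, and all parameter entries in $n^{-4}\mathbb Z$. This class is symmetric, contains $0$, and has $\log|\mathcal F|\lesssim p$. Put $F^\circ=F1\{|F|\le1/2\}$ and $\gamma=\log(n|\mathcal F|)(\log n)/N$.

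Let $\widetilde m$ be any function with values in $[0,1]$. It may be the constant $1/2$, or an estimate of $m_1$ from $o(n)$ separate observations. Go through a new fold in order, starting with $\omega_0(F)=1$, and set
$$\bar F_i=\frac{\sum_{F\in\mathcal F}\omega_{i-1}(F)F^\circ}{\sum_{F\in\mathcal F}\omega_{i-1}(F)},\qquad m^{(i)}=\min\{1,\max(0,\widetilde m+\bar F_i/\gamma)\},$$
$$R_i=T_i\{Y_i-m^{(i)}(X_i)\},\qquad\omega_i(F)=\omega_{i-1}(F)\{1+R_iF^\circ(X_i)\}.$$
Define $\widehat m=N^{-1}\sum_im^{(i)}$ and $R=T\{Y-\widehat m(X)\}$.

*Estimating the bias.* Let $U$ be the first retained pilot. Then
$$\mu=P(\widehat m+RU)+b,\qquad b=P\{R(w-U)\}.$$
For each pair, using independent copies of every estimator that appears, compute
$$\widehat I=\widehat A'\widehat A(\widehat W_j-\widehat W_k),\qquad\widehat D=\mathbb P_N[\{2-T(\widehat W_j'+\widehat W_k')\}\widehat I],\tag{2.4}$$
and, for $i\in\{j,k\}$,
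$$\check W_i=\widehat W_i+\phi^\top\widehat G^{-1}\mathbb P_N\{\phi(1-T\widehat W_i)\},\qquad\widehat b_i=\mathbb P_N\{R(\check W_i-U)\}.\tag{2.5}$$
The two occurrences of $\widehat W_i$ in (2.5) are the same copy. The estimate of $b$ from the pair is $\widehat b_j$ if $\widehat D\ge0$, and $\widehat b_k$ otherwise.

**Algorithm 1** Link-robust estimator of the average treatment effect

1. Compute the pilots, the set $J$, the matrices $\widehat G$ and the function $\widehat m$.
2. For each pair, repeat (2.4)–(2.5) independently $\lceil4\ell\rceil$ times. Let $b_{jk}=b_{kj}$ be the median of the resulting estimates. All pairs use the same folds.
3. Choose $\widehat\jmath\in J$ to minimize $\max_{k\in J}b_{jk}-\min_{k\in J}b_{jk}$.
4. Let $\mathbb P'$ average over the remaining observations, and set $\widehat\mu_1=\mathbb P'(\widehat m+RU)+b_{\widehat\jmath\widehat\jmath}$.
5. Obtain $\widehat\mu_0$ in the same way, with separate folds and the same final sample. Return $\widehat\tau=\widehat\mu_1-\widehat\mu_0$.

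Only $O(\ell)$ folds are used, so the final sample has size $n-o(n)$. Let $\widehat\sigma^2$ be the variance, in that sample, of the difference between the two arms' versions of $\widehat m+RU$.

## 3. Asymptotic Properties

We first describe the components of the estimator. Let $j^*$ index a net point within $1/n$ of the true link. We need two more norms,
$$\|F\|_*=\|F\|_{4\lceil\log n\rceil},\qquad\|F\|_+=\|F\|+\|F\|_*/n .$$
With $\eta=1/\lceil\log n\rceil$, Hölder's inequality gives
$$\|FF'\|\le\|F\|_*\|F'\|^{1-\eta}\|F'\|_4^{\eta}\le e\|F\|_*\|F'\|_+ .\tag{3.1}$$
Lemmas 1–4 hold uniformly over $\mathcal P(\mathcal G)$.

**Lemma 1.** *The constants $C_1,C_2,C_3$ can be chosen so that the following hold with probability at least $1-C/n$.*

*(a) $j^*\in J$ and $|B_{j^*}-B|\lesssim h$.*

*(b) For all $j\in J$, $\|U_j-w\|\lesssim h$ and $\|(U_j-U_{j^*})1_{S_{jj^*}}\|_+\lesssim h^2$.*

*(c) For all pairs, $\|G^{-1/2}(\widehat H-H)\|_{\rm op}\le\sqrt\lambda/2$.*

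From now on, we condition on the first two folds and assume that these conclusions hold. Expectations and variances refer to later folds, and $F,F',F''$ denote fixed functions of $X$.

**Lemma 2.** *For $j\in J$, the final iterate of (2.2) has mean $\bar\theta_j$ with $|\bar\theta_j|\lesssim h$, and its covariance matrix has operator norm $\lesssim1/n$. Moreover, $\bar W_j:=E\widehat W_j=W_j(\bar\theta_j)$, and*
$$\|\bar W_j-w\|\lesssim h,\qquad\|\bar W_{j^*}-w\|\lesssim1/n,$$
$$E\|\widehat W_j-U_j\|_*^2\lesssim h^2,\qquad E\|\widehat\Gamma_j\|_*^2\lesssim h^4,$$
$$\mathrm{var}\langle F,\widehat W_j\rangle\lesssim\|F\|^2/n,\qquad\mathrm{var}\langle F,\widehat\Gamma_j\rangle\lesssim h^2\|F\|^2/n .$$

**Lemma 3.** *The operator $A$ is a self-adjoint contraction for $\langle\cdot,\cdot\rangle$. For $i\in\{j,k\}$,*
$$\mathrm{var}\langle F,A\widehat W_i\rangle\lesssim h^2\|F\|^2/n.\tag{3.2}$$
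*If $F=\phi^\top\theta+F'$ and $s_F=h|\theta|+\|F'\|_+$, then*
$$E\|\widehat AF\|_+^2\lesssim s_F^2,\qquad\mathrm{var}\langle F'',\widehat AF\rangle\lesssim s_F^2\|F''\|^2/(nh^2).\tag{3.3}$$

**Lemma 4.** *With probability at least $1-1/n$, every $F$ of the form (2.3) with $|t|\le1$ and $|c|\le n$ satisfies*
$$|P(RF)|\lesssim h(\|F\|+1/n).\tag{3.4}$$
*Also, given $\widetilde m$, we have $E\|\widehat m-m_1\|_\pi^2\le\|\widetilde m-m_1\|_\pi^2+2/\log n$.*

Write $\widehat m_1,\widehat m_0$ for the outcome adjustments of the two arms, and put
$$\psi=\widehat m_1-\widehat m_0+\frac{T(Y-\widehat m_1)}{\pi}-\frac{(1-T)(Y-\widehat m_0)}{1-\pi}-\tau .$$
The efficiency bound $\sigma^2_{\rm eff}$ of Hahn (1998) is the variance of this expression with $m_t$ in place of $\widehat m_t$.

**Theorem 1.** *Let $\mathcal G$ be a smooth family and $p\le n^{1-\epsilon}$. Put $\rho_n=\bar p^{1/2}/n$ if $\mathcal G$ has one element, and $\rho_n=\bar pn^{-5/4}$ otherwise.*

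*(a) For every law in $\mathcal P(\mathcal G)$, with probability at least $1-C/n$,*
$$|\widehat\tau-\tau-\mathbb P'\psi|\le C\ell^C\rho_n .$$
*After truncation to $[-1,1]$, the estimator satisfies*
$$\sup_{\mathcal P(\mathcal G)}E|\widehat\tau-\tau|\le C(n^{-1/2}+\ell^C\rho_n).$$

*(b) Suppose that $p\le n^{3/4-\epsilon}$ or that $\mathcal G$ has one element. Along any sequence of laws in $\mathcal P(\mathcal G)$ with $\sigma_{\rm eff}$ bounded away from zero, $\sqrt n(\widehat\tau-\tau)/\widehat\sigma\to N(0,1)$ in distribution.*

*(c) If, in addition, $E\|\widetilde m_t-m_t\|^2\to0$ for $t=0,1$, at any rate, then $\widehat\sigma^2-\sigma^2_{\rm eff}\to0$ in probability.*

We turn to the lower bound. It compares two mixtures, neither of which need be close to a product measure. The following inequality handles this situation.

**Lemma 5.** *Let $u$ have a prior on a finite set. Let $q_{u,0}$ and $q_{u,1}$ be bounded densities with respect to a probability measure $Q$, both at least $c_*>0$. Put $\Delta_u=q_{u,1}-q_{u,0}$. For $t\in[0,1]$, let $O_1,O_2,\dots$ be independent given $u$ with density $q_{u,t}=q_{u,0}+t\Delta_u$, and let $\bar P_t$ be the marginal law of $(O_1,\dots,O_n)$. Then*
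$$\mathrm{TV}(\bar P_0,\bar P_1)^2\le\frac n{4c_*}\sup_{0\le t\le1}E_t\big\|E_t(\Delta_u\mid O_1,\dots,O_{2n-1})\big\|_{L^2(Q)}^2 .$$

Let $d=1$, and call a link *increasing* if its derivative is positive. Two increasing links $g_0,g_1$ have *different shapes* if there are $a_0,a_1$ such that
$$g_0(a_0)=g_1(a_1),\qquad\nu_0\ne\nu_1,\quad\text{where }\nu_j=g_j''(a_j)/g_j'(a_j)^2 .\tag{3.5}$$
Since $(g^{-1})''/(g^{-1})'=-(g''/g'^2)\circ g^{-1}$, this says that $g_1^{-1}$ is not an affine function of $g_0^{-1}$ on their common range. An affine change of the argument can be absorbed into the index coefficients, so (3.5) is the natural way for two links to differ.

**Theorem 2.** *Let $d=1$, and let the smooth family $\mathcal G$ contain increasing links $g_0,g_1$ of different shapes. Let $\mathcal B$ be the full ball, with $L$ sufficiently large and then $\kappa$ sufficiently small. For every $\eta>0$ there is $c>0$ with the following property. For all $2\le p\le n$, there are priors on $\mathcal P(\{g_0\})$ and $\mathcal P(\{g_1\})$ such that:*

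*(i) under every law in their supports, $X=(1,Z^\top)^\top$ with $Z\sim N(0,I_{p-1})$;*

*(ii) $\tau$ takes a single value $\tau_j$ under the $j$th prior, and $|\tau_1-\tau_0|\ge c\,pn^{-5/4}$;*

*(iii) the two marginal laws of the sample are within $\eta$ in total variation.*

*Consequently, for some $c'>0$,*
$$\mathcal R_n(\mathcal G):=\inf_{\widetilde\tau}\sup_{\mathcal P(\mathcal G)}E|\widetilde\tau-\tau|\ge c'(n^{-1/2}+pn^{-5/4}).$$

**Corollary 1.** *In the setting of Theorem 2, let $p=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$. Then $\mathcal R_n(\{g_0\})$ and $\mathcal R_n(\{g_1\})$ are of exact order $n^{-1/2}$, whereas*
$$\mathcal R_n(\mathcal G)\asymp n^{-1/2}\quad\text{if }\alpha<3/4,\qquad\mathcal R_n(\mathcal G)=n^{\alpha-5/4+o(1)}\quad\text{if }\alpha\ge3/4 .$$
*For finite $\mathcal G$, the factor $n^{o(1)}$ lies between a constant and a power of $\log n$.*

**Remark 1.** *The price is paid even when the parametric model is correct. Suppose a confidence interval has coverage at least $0.95$ under both links. By (ii) and (iii), it contains both $\tau_0$ and $\tau_1$ with probability at least $0.9-\eta$ under the first mixture. At some law with link $g_0$, its length is therefore at least $cpn^{-5/4}$ with that probability. For $p\le n^{1-\epsilon}$, an interval that relies on $g_0$ can have length $O(n^{-1/2})$.*

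**Remark 2.** *A heuristic explains the exponent. If the propensity score has a small slope $s$, the two links differ by a quadratic term of size $s^2$ along the index. The data reveal only a fraction $ns^2/p$ of that term, so it goes undetected when $s^2(ns^2/p)$ is below $n^{-1/2}$. The outcome can hide a component of size $(p/n)^{1/2}$ in the same direction. The resulting bias is $s^2(p/n)^{1/2}=pn^{-5/4}$.*

## 4. An Example: Logit or Probit

Suppose $\pi(x)$ equals either $\mathrm{expit}(B^\top x)$ or $\Phi(B^\top x)$. Assume (C1), $|B|\le L$, $P(XX^\top)\succeq I/L$, and $|B^\top X|\le K$ almost surely, where $K\ge2$ and $L$ is large. Compose each link with a bounded function that has positive derivative, has bounded derivatives of all orders, and equals the identity on $[-K,K]$. This leaves the propensity score unchanged and gives a smooth family with two elements. Theorem 1 therefore applies.

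At the common value $\Phi(1)$, the quantities in (3.5) are about $-5.11$ for the logit and $-4.13$ for the probit. The laws constructed for Theorem 2 have index $a_j+O\{n^{-1/8}(1+|u^\top Z|)\}$ for a unit vector $u$. Condition them on $|u^\top Z|\le\log n$. For large $n$, this places them in the present model, and it changes $\tau$ and the law of the sample by less than any power of $n$. The lower bound thus applies to the unmodified links.

For example, take $p=n^{0.9}$. An analyst who knows the link can attain error $n^{-0.5}$. For one who knows only that it is the logit or the probit, the minimax error is $n^{-0.35}$, up to logarithms.

## 5. Conclusion and Discussions

Liu et al. (2018) compared the variances of particular weighting estimators under nested propensity score models with fixed $p$. We have made the corresponding comparison for the best possible estimators as $p$ grows. Under our conditions, the semiparametric model permits root-$n$ inference for $p\le n^{3/4-\epsilon}$. For $n^{3/4}\ll p\le n^{1-\epsilon}$, it is strictly harder than a submodel with one link, and two links already account for the loss in the exponent.

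The results have limits. We have not determined the factor $n^{o(1)}$, or the rate for links with only finitely many derivatives. The lower bound is proved for one index. Its least favorable laws are close to randomized experiments, so assuming strong confounding could change the threshold. Finally, the estimator depends on the constants of the model and searches sets of exponential size. It shows what is statistically attainable, and we leave open whether a polynomial-time method reaches $n^{3/4}$.

## Appendix

We call a quantity *negligible* if it is smaller than every power of $n$.

### A.1. *Proof of Lemma 1*

*The pilot.* By (C1), $\mathrm{pr}(|B'^\top X|>\log n-1)$ is negligible for $|B'|\le L$. Replacing $g$ by $g^{(j^*)}$ therefore changes $g(B'^\top X)$ by $O(1/n)$ in $L^2$.

For bounded $F$, the variable $\mathcal L(F)-\mathcal L(w)$ has mean $\|F-w\|_\pi^2$ and is bounded by $C|F-w|$. Apply Bernstein's inequality and a union bound over the net of $\mathcal B$. With probability at least $1-1/n$, every $F=f_{j^*}(B'^\top\cdot)$ with $B'$ in that net satisfies
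$$|(\mathbb P_N-P)\{\mathcal L(F)-\mathcal L(w)\}|\le\tfrac12\|F-w\|_\pi^2+Cp\ell/N .$$
One such $F$ is within $C/n$ of $w$. Hence $\|U_{j^*}-w\|\lesssim h$, and (C3) gives $|B_{j^*}-B|\lesssim h$. By (C1), we can choose $C_1$ so that
$$P(|U_{j^*}-w|>\delta/4)\le n^{-2}.\tag{A.1}$$

*The Gram matrices.* Condition on the first fold, and consider all pairs in $\{1,\dots,M\}$. The last coordinate of $\phi$ is bounded by one. Thus $\|v^\top\phi\|_q\le C\sqrt q|v|$, $|\phi|\le C(1+|X|)$ and $\|H\|_{\rm op}\le C$. Put $\widetilde\phi=G^{-1/2}\phi$. For every $\lambda\ge h^2$,
$$P(T\widetilde\phi\widetilde\phi^\top)\preceq I,\qquad\big\||\widetilde\phi|\big\|_*^2\lesssim p/h^2\le n,\qquad\big\||\widetilde\phi|\big\|_+^2\lesssim p.\tag{A.2}$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Suppose a random $D\times D$ matrix $V$ satisfies $\|V\|_{\rm op}\le a$, and that $EVV^\top$ and $EV^\top V$ have norm at most $v$. Then the average of $N$ copies is within $C\{(vt/N)^{1/2}+at/N\}$ of its mean, with probability at least $1-2De^{-t}$.

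Take $V=T\widetilde\phi\phi^\top1\{|X|^2\le p\ell^2\}$. The truncation does not depend on the pair. It affects the fold with negligible probability and changes the mean negligibly. We have $a\lesssim p/h$ and $\|EVV^\top\|_{\rm op}\lesssim p$. By (3.1) and (A.2), $P\{|\widetilde\phi|^2(x^\top\phi)^2\}\lesssim p$ for unit vectors $x$, so $\|EV^\top V\|_{\rm op}\lesssim p$. With $t=C\ell$, a union bound over the pairs gives
$$\|G^{-1/2}(\widehat H-H)\|_{\rm op}\lesssim h .$$
The implied constants do not depend on $\lambda\ge h^2$. A large $C_3$ therefore gives (c). In particular, $H_j=P(T\xi_j\xi_j^\top)$ satisfies
$$\|\widehat H_j-H_j\|_{\rm op}\lesssim h.\tag{A.3}$$

*The screening step.* Let $e_j=(U_j-U_{j^*})1_{S_{jj^*}}$. On $S_{jj^*}$, outside the exceptional set in (A.1), we have $|U_{j^*}-w|\le|e_j|/4$ and $|U_j-w|\ge3|e_j|/4$. Thus $EZ_{jj^*}\ge c_0\|e_j\|^2/2-Cn^{-2}$. The summands of $Z_{jj^*}$ are bounded by $C|e_j|$. For large $C_2$, Bernstein's inequality gives, with probability at least $1-1/n$,
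$$Z_{jj^*}\ge c_0\|e_j\|^2/4-C_2\ell/N\quad\text{for all }j .$$
Every retained $j$ then has $\|e_j\|\lesssim n^{-1/2}\le h^2$. Since $e_j$ is bounded and $|U_j-U_{j^*}|\le\delta+|e_j|$, this proves (b).

Antisymmetry gives $Z_{j^*k}=-Z_{kj^*}\le C_2\ell/N$ for all $k$. It remains to check the eigenvalue condition for $j^*$. Letting $B'\to B$ in (C3) gives
$$P\{\nabla g(B^\top X)^\top(\theta^\top X)\}^2\ge\kappa^2|\theta|^2 .$$
Difference quotients with step $n^{-1/2}$ show that $\nabla g^{(j^*)}-\nabla g=O(n^{-1/2})$ on $\{|z|\le\log n-1\}$. Use also $\nabla(1/g)=-\nabla g/g^2$, $|B_{j^*}-B|\lesssim h$ and (C1). These yield $H_{j^*}\succeq\{c_0\kappa^2-o(1)\}I$. By (A.3), $j^*\in J$. $\square$

### A.2. *Proof of Lemma 2*

By (C1) and Hölder's inequality, the term of order $k$ in $W_j$ has $\|\cdot\|_*$ norm $\lesssim|\theta_1|\cdots|\theta_k|$.

Suppose the current iterate has mean $\bar\theta$ with $|\bar\theta|\lesssim h$, and covariance of norm $\lesssim1/n$. This is true initially, and it implies $E|\theta|^2\lesssim h^2+p/n\lesssim h^2$. For independent copies, the term of order $k$ has expected squared $\|\cdot\|_*$ norm $\lesssim h^{2k}$. Its mean is its value at $(\bar\theta,\dots,\bar\theta)$.

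The inner product of this term with $F$ is a $k$-linear form $\Lambda$ of norm $\lesssim\|F\|$. The Efron–Stein inequality gives
$$\mathrm{var}\,\Lambda\le\sum_{i\le k}E\,\mathrm{var}(\Lambda\mid\theta_l,\ l\ne i)\lesssim\|F\|^2h^{2(k-1)}/n.\tag{A.4}$$
These facts give all the displayed bounds of the lemma for the current iterate, except the bound on $\bar W_{j^*}-w$.

By (2.1), the next iterate has mean
$$\bar\theta^{\rm new}=\bar\theta+\widehat H_j^{-1}\langle\xi_j,w-W_j(\bar\theta)\rangle .$$
Since $\|\widehat H_j^{-1}\|_{\rm op}\le C$ and $|\langle\xi_j,F\rangle|\le C\|F\|$, we get $|\bar\theta^{\rm new}|\lesssim h$. For a unit vector $v$, the variance of $v^\top\theta^{\rm new}$ given $\theta_1,\dots,\theta_r$ is $\lesssim\{1+\|W_j(\theta_1,\dots,\theta_r)\|_*^2\}/n$. Its expectation is $\lesssim1/n$. The conditional mean has variance $\lesssim1/n$ by (A.4). The hypothesis is thus preserved through the $r$ steps.

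Now let $j=j^*$ and $\theta^*=B-B_{j^*}$. Taylor's theorem gives $\|w-W_j(\theta^*)\|\lesssim h^{r+1}+1/n\lesssim1/n$. Also,
$$\|W_j(\theta^*)-W_j(\bar\theta)-\xi_j^\top(\theta^*-\bar\theta)\|\lesssim h|\bar\theta-\theta^*| ,$$
and (A.3) gives $\|I-\widehat H_j^{-1}H_j\|_{\rm op}\lesssim h$. Hence
$$|\bar\theta^{\rm new}-\theta^*|\lesssim h|\bar\theta-\theta^*|+1/n .$$
After $r$ steps, $|\bar\theta_{j^*}-\theta^*|\lesssim1/n$, and so $\|\bar W_{j^*}-w\|\lesssim1/n$. $\square$

### A.3. *Proof of Lemma 3*

Lemma 1(c) implies $G/2\preceq\widehat G\preceq3G/2$. We repeatedly use
$$\|\phi^\top c\|_\pi\le|G^{1/2}c|,\qquad\|\phi^\top c\|_*\lesssim|c|\le|G^{1/2}c|/h,\qquad|G^{1/2}\widehat G^{-1}\langle\phi,F\rangle|\le2\|F\|_\pi.\tag{A.5}$$
The operator $I-A$ is self-adjoint and nonnegative, and its norm is at most $2$ by (A.5). Thus $A$ is a self-adjoint contraction.

Next, $A(\phi^\top\theta)=\phi^\top\widehat G^{-1}(\widehat H-H+\lambda I)\theta$. Lemma 1(c) gives
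$$\|A(\phi^\top\theta)\|_\pi\le3\sqrt\lambda\,|\theta|\lesssim h|\theta|.\tag{A.6}$$
By duality, $|\langle\phi,AF\rangle|\lesssim h\|F\|$. Write
$$\langle F,A\widehat W_i\rangle=\langle AF,U_i\rangle+\langle AF,\xi_i\rangle^\top\theta_1+\langle AF,\widehat\Gamma_i\rangle .$$
Lemma 2 now gives (3.2).

For (3.3), note that $\|AF\|\lesssim s_F$ by (A.6). Let $\widehat c=\widehat G^{-1}\mathbb P_N(T\phi F)$. By (3.1) and (A.2),
$$E|G^{1/2}(\widehat c-E\widehat c)|^2\le\frac4N\big\||\widetilde\phi|F\big\|^2\lesssim\frac{p|\theta|^2+n\|F'\|_+^2}{n}\lesssim s_F^2 .$$
Thus $E\|\widehat AF\|^2\lesssim s_F^2$. Since $\|F\|\lesssim s_F/h$, (A.5) also gives $E\|\phi^\top\widehat c\|_*^2\lesssim s_F^2/h^4\le ns_F^2$. Together with $\|F\|_*/n\lesssim s_F$, this proves the first bound in (3.3).

Finally, put $v=\widehat G^{-1}\langle\phi,F''\rangle$. The random part of $\langle F'',\widehat AF\rangle$ is $-\mathbb P_N(TF\phi^\top v)$. By (A.5), $\|\phi^\top v\|_+\lesssim\|F''\|$ and $\|\phi^\top v\|_*\lesssim\|F''\|/h$. Applying (3.1) to the two parts of $F$ gives
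$$\|F\phi^\top v\|\lesssim(|\theta|+\|F'\|_+/h)\|F''\|=s_F\|F''\|/h .$$
This proves the variance bound. $\square$

### A.4. *Proof of Lemma 4*

Let $\bar\omega_i$ be the average of $\omega_i(F)$ over $\mathcal F$. Then $\bar\omega_i/\bar\omega_{i-1}=1+R_i\bar F_i(X_i)$. Since $m^{(i)}$ is a projection onto $[0,1]$ and $Y_i\in[0,1]$,
$$R_i\bar F_i(X_i)\le\gamma R_i(m^{(i)}-\widetilde m)(X_i).$$
Because $0\in\mathcal F$, it follows that
$$-\log|\mathcal F|\le\log\bar\omega_N\le\gamma\sum_iR_i(m^{(i)}-\widetilde m)(X_i)\le\gamma N.\tag{A.7}$$

For $|z|\le1/2$, we have $(1+z)^{-1}\le1-z+2z^2$. Hence
$$\omega_k(F)^{-1}\exp\Big[\sum_{i\le k}\{\langle m_1-m^{(i)},F^\circ\rangle-2\|F\|^2\}\Big]$$
is a supermartingale starting at one. Markov's inequality, a union bound and (A.7) show that, with probability at least $1-1/n$, all $F\in\mathcal F$ satisfy
$$N\{P(RF^\circ)-2\|F\|^2\}\le\log\omega_N(F)+\log(n|\mathcal F|)\le3\gamma N .$$
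Also $P|F-F^\circ|\le2\|F\|^2$. By symmetry of $\mathcal F$,
$$|P(RF)|\le4\|F\|^2+3\gamma\quad\text{for all }F\in\mathcal F .$$
For $F$ as in the lemma, put $a=h/(\|F\|+1/n)\le n$. Rounding the parameters of $aF$ toward zero gives an element of $\mathcal F$ within $1/n$ of $aF$ in $L^2$. Since $\|aF\|\le h$ and $\gamma\lesssim h^2$, we get $a|P(RF)|\lesssim h^2$. This is (3.4).

For the last claim, the conditional mean of the $i$th summand in (A.7) is
$$\langle m_1-m^{(i)},m^{(i)}-\widetilde m\rangle\le\tfrac12\big(\|m_1-\widetilde m\|_\pi^2-\|m_1-m^{(i)}\|_\pi^2\big).$$
Take expectations in (A.7), and use convexity and $\log|\mathcal F|/(\gamma N)\le1/\log n$. $\square$

### A.5. *Proof of Theorem 1*

Condition also on $\widehat m$, and assume (3.4). Fix a retained pair $\{j,k\}$ that contains $j^*$.

*Step 1: comparison of the two links.* We have
$$\widehat W_j-\widehat W_k=\phi^\top(\theta_{j,1}^\top,-\theta_{k,1}^\top,\delta)^\top+\{\widehat\Gamma_j-\widehat\Gamma_k+(U_j-U_k)1_{S_{jk}}\},$$
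where $\theta_{i,1}$ is the first argument of $\widehat W_i$. By Lemmas 1(b) and 2, this decomposition has $Es_F^2\lesssim h^4$. Apply (3.3) twice, the second time with $\theta=0$, to get
$$E\|\widehat A(\widehat W_j-\widehat W_k)\|_+^2\lesssim h^4,\qquad E\|\widehat I\|_+^2\lesssim h^4 .$$
For fixed $F$, decompose the variance of $\langle F,\widehat I\rangle$ successively over $\widehat A'$, $\widehat A$ and $(\widehat W_j,\widehat W_k)$. Since $A$ is a self-adjoint contraction, (3.3) bounds the first two terms and (3.2) bounds the third. Thus
$$\mathrm{var}\langle F,\widehat I\rangle\lesssim h^2\|F\|^2/n.\tag{A.8}$$

By independence and (2.1),
$$E\widehat D=\langle2w-\bar W_j-\bar W_k,\ A^2(\bar W_j-\bar W_k)\rangle=\|A(w-\bar W_k)\|_\pi^2-\|A(w-\bar W_j)\|_\pi^2 .$$
The variance of $\widehat D$ has three parts, each $\lesssim h^4/n$.

- The last fold contributes $\lesssim E\|\widehat I\|_+^2/n$, by (3.1), independence and Lemma 2.
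- The copies $\widehat W_j'$ and $\widehat W_k'$ contribute $\lesssim E\|\widehat I\|^2/n$, by Lemma 2.
- The function $\widehat I$ contributes $\lesssim h^2\|2w-\bar W_j-\bar W_k\|^2/n$, by (A.8).

By Chebyshev's inequality, $|\widehat D-E\widehat D|\lesssim h^2n^{-1/2}$ with probability at least $0.95$. Since $\|A(w-\bar W_{j^*})\|\lesssim1/n$, the index $i$ selected by the sign of $\widehat D$ then satisfies
$$\|A(w-\bar W_i)\|\lesssim hn^{-1/4}.\tag{A.9}$$

*Step 2: estimation of the bias.* Fix $i\in\{j,k\}$. By (2.1), $E(\check W_i\mid\widehat W_i)=w-A(w-\widehat W_i)$. Hence
$$E\widehat b_i-b=-P\{R\,A(w-\bar W_i)\}.$$
Replacing $w$ by $\bar W_{j^*}$ changes $A(w-\bar W_i)$ by $\lesssim1/n$ in $L^2$. The function $A(\bar W_{j^*}-\bar W_i)$ has the form (2.3), with $|t|\le1$ and, by (A.5), $|c|\le n$. So (3.4) gives
$$|E\widehat b_i-b|\lesssim h\|A(w-\bar W_i)\|+1/n.\tag{A.10}$$

The variance of $\widehat b_i$ also has three parts, each $\lesssim h^2/n$.

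- The last fold contributes at most $E\|\check W_i-U\|^2/N$. By Lemmas 1 and 2, $E\|E(\check W_i\mid\widehat W_i)-U\|^2\lesssim h^2$. The remaining fluctuation of $\check W_i$ has expected squared norm at most $CE\big\||\widetilde\phi|(1+|\widehat W_i|)\big\|^2/N\lesssim p/n$.
- The fold inside $\check W_i$ contributes $\lesssim\|\phi^\top v\|_+^2/n$, where $v=\widehat G^{-1}P(R\phi)$. Here $|v|\le C/\lambda\le n$, so (3.4) gives
$$\tfrac12|G^{1/2}v|^2\le P(R\phi^\top v)\lesssim h(|G^{1/2}v|+1/n).$$
Thus $|G^{1/2}v|\lesssim h$, and (A.5) gives $\|\phi^\top v\|_+\lesssim h$.
- The function $\widehat W_i$ contributes $\mathrm{var}\langle m_1-\widehat m,A\widehat W_i\rangle$, to which (3.2) applies.

Apply Chebyshev's inequality to both $\widehat b_j$ and $\widehat b_k$, and combine it with (A.9) and (A.10). With probability at least $0.9$, the estimate from this pair has error
$$\lesssim h^2n^{-1/4}+hn^{-1/2}\le2\bar pn^{-5/4}.$$
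If $\mathcal G$ has one element, then $i=j^*$, and the error is $\lesssim hn^{-1/2}=\bar p^{1/2}/n$. In both cases it is at most $\varepsilon_n=C\ell^C\rho_n$.

*Step 3: from pairs to the whole family.* By Hoeffding's inequality, each median $b_{j^*k}$ is within $\varepsilon_n$ of $b$, except with probability at most $e^{-\ell}=1/(nM)$. Assume this holds for all $k\in J$. Row $j^*$ then has range at most $2\varepsilon_n$, and so does row $\widehat\jmath$. The latter contains $b_{\widehat\jmath j^*}$. Therefore $|b_{\widehat\jmath\widehat\jmath}-b|\le3\varepsilon_n$.

*Step 4: the expansion.* We have
$$\widehat\mu_1-\mu=(\mathbb P'-P)(\widehat m+Rw)+(\mathbb P'-P)\{R(U-w)\}+(b_{\widehat\jmath\widehat\jmath}-b).$$
By Bernstein's inequality, the middle term is $\lesssim hn^{-1/2}\le\rho_n$ with probability at least $1-1/n$. Subtracting the control arm gives the expansion in (a). Given the training data, $\psi$ is bounded and has mean zero. The risk bound follows, because the exceptional event has probability $O(1/n)$.

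Direct calculation gives
$$P\psi^2=\sigma_{\rm eff}^2+P\Big[\pi(1-\pi)\Big(\frac{\widehat m_1-m_1}{\pi}+\frac{\widehat m_0-m_0}{1-\pi}\Big)^2\Big].\tag{A.11}$$
Boundedness and $\|U-w\|=o(1)$ give $\widehat\sigma^2-P\psi^2\to0$ in probability. Under the conditions of (b), $\ell^C\rho_n=o(n^{-1/2})$. The Berry–Esseen theorem, applied conditionally on the training data, proves (b). Part (c) follows from (A.11) and the last claim of Lemma 4. $\square$

### A.6. *Proof of Lemma 5*

The mixtures are exchangeable, so it suffices to consider symmetric tests $f(O_1,\dots,O_n)\in[0,1]$. Let $\widetilde f$ be the average of $f$ over all subsets of size $n$ of $2n$ observations. Then $E_t\widetilde f=E_tf$.

Given $u$, let $V_k$ be the variance of the component of order $k$ in the Hoeffding decomposition of $f$. The corresponding variance for $\widetilde f$ is $V_k\binom nk/\binom{2n}k\le2^{-k}V_k$ (Hoeffding, 1948). Writing $O_{-i}$ for all observations but the $i$th, we get
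$$\sum_{i=1}^{2n}E_t\{\mathrm{var}(\widetilde f\mid u,O_{-i})\mid u\}\le\sum_{k\ge1}k2^{-k}V_k\le\tfrac12\mathrm{var}(f\mid u)\le\tfrac18 .$$
Since $q_{u,t}\ge c_*$, a variance under $Q$ is at most $1/c_*$ times the variance under $q_{u,t}$. Averaging over $u$ yields
$$\sum_iE_t\,\mathrm{var}_Q\{\widetilde f(\cdot,O_{-i})\}\le1/(8c_*).\tag{A.12}$$

Differentiate the product density, and then condition on $O_{-i}$ in the $i$th term. This gives
$$\frac d{dt}E_t\widetilde f=\sum_{i=1}^{2n}E_t\int\widetilde f(o,O_{-i})\,\bar\Delta_i(o)\,dQ(o),\qquad\bar\Delta_i=E_t(\Delta_u\mid O_{-i}).$$
Each $\bar\Delta_i$ integrates to zero, so $\widetilde f(\cdot,O_{-i})$ may be centered under $Q$. By the Cauchy–Schwarz inequality and (A.12), the squared derivative is at most $2n(8c_*)^{-1}E_t\|\bar\Delta_1\|_{L^2(Q)}^2$. Integration over $t$ completes the proof. $\square$

### A.7. *Proof of Theorem 2 and Corollary 1*

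In this section, constants depend only on $g_0$ and $g_1$ unless stated otherwise.

*Step 1: matching the links to first order.* Let $\bar\pi=g_0(a_0)=g_1(a_1)$ and $V\sim N(0,1)$. The smooth map
$$(\beta_0,\beta_1)\mapsto\big(Eg_j(\beta_0+\beta_1V),\ E\{Vg_j(\beta_0+\beta_1V)\}\big)$$
has Jacobian $g_j'(a_j)I$ at $(a_j,0)$. For small $s$, it therefore takes the value $(\bar\pi,s)$ at a unique nearby point $(\beta_{j0},\beta_{j1})$. By symmetry, $\beta_{j0}$ is even in $s$ and $\beta_{j1}$ is odd. Hence $\beta_{j0}=a_j+O(s^2)$ and $\beta_{j1}=s/g_j'(a_j)+O(s^3)$.

Take $s>0$ and put $\pi_j(z)=g_j(\beta_{j0}+\beta_{j1}z)$. Taylor expansion and $E\pi_j(V)=\bar\pi$ give
$$\pi_j(z)=\bar\pi+sz+\tfrac12\nu_js^2(z^2-1)+O\{s^3(1+|z|^3)\}.\tag{A.13}$$
By construction, the Hermite coefficients of $\pi_1-\pi_0$ of orders zero and one vanish exactly.

*Step 2: the priors.* Let $u$ be uniform on $\{\pm(p-1)^{-1/2}\}^{p-1}$, and let $X$ be as in (i). Put $z=u^\top Z$ and $\chi(z)=e^{-1/2}-\cos z$. This function is even and bounded by $2$. It satisfies $E\chi(V)=0$ and $E\{\chi(V)(V^2-1)\}=e^{-1/2}$.

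For $0<a\le c_0/8$ and $y\in\{0,1\}$, define
$$\mathrm{pr}(T=1,Y=y\mid X)=\tfrac12\pi_j(z)+(2y-1)a\chi(z),$$
$$\mathrm{pr}(T=0,Y=y\mid X)=\tfrac12\{1-\pi_j(z)\}.$$
By Section 2.1, this law belongs to $\mathcal P(\{g_j\})$ for large $L$ and small $\kappa$. Its treatment effect is $\tau_j=aE\{\chi(V)/\pi_j(V)\}$, which does not depend on $u$. By (A.13),
$$\tau_0-\tau_1=aE\Big\{\frac{\chi(\pi_1-\pi_0)}{\pi_0\pi_1}(V)\Big\}=as^2\Big\{\frac{e^{-1/2}(\nu_1-\nu_0)}{2\bar\pi^2}+O(s)\Big\}.\tag{A.14}$$

Under $Q$, let $X$, $T$ and $Y$ be independent, with $X$ as above, $T\sim\mathrm{Bernoulli}(\bar\pi)$ and $Y\sim\mathrm{Bernoulli}(1/2)$. The densities with respect to $Q$ are
$$q_{u,j}=1+\{\pi_j(z)-\bar\pi\}\frac{T-\bar\pi}{\bar\pi(1-\bar\pi)}+a\chi(z)\frac{2T(2Y-1)}{\bar\pi}\ \ge\ c_0/2 .$$
The two fractions are centered and orthogonal under $Q$.

Let $\varrho=u^\top u'$. A function $f$ with orthonormal Hermite coefficients $f_k$ satisfies $Ef(u^\top Z)f(u'^\top Z)=\sum_kf_k^2\varrho^k$. In the notation of Lemma 5, it follows that, for all $t\in[0,1]$,
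$$E_Q(q_{u,t}q_{u',t})\le1+C(s^2|\varrho|+a^2\varrho^2),\qquad E_Q(\Delta_u\Delta_{u'})\le Cs^4\varrho^2.\tag{A.15}$$

*Step 3: the overlap of two posterior draws.* We bound the posterior mean through two independent posterior draws, as is common for spiked models (El Alaoui et al., 2020). Fix $t$, and let $u,u'$ be such draws given $2n-1$ observations. Then
$$E_t\|E_t(\Delta_u\mid O_1,\dots,O_{2n-1})\|_{L^2(Q)}^2=E\{E_Q(\Delta_u\Delta_{u'})\}\le Cs^4E\varrho^2.\tag{A.16}$$

Let $\Lambda_u$ be the likelihood ratio of these observations with respect to $Q^{2n-1}$, and let $\bar\Lambda$ be its prior average. Put
$$S(u,u')=E_Q(\Lambda_u\Lambda_{u'})=\{E_Q(q_{u,t}q_{u',t})\}^{2n-1}.$$
The joint law of $u$, $u'$ and the data has density $\Lambda_u\Lambda_{u'}/\bar\Lambda$ with respect to the product of two priors and $Q^{2n-1}$. Jensen's inequality under this joint law gives
$$E\Big\{\frac{(p-1)\varrho^2}4-\log S+\log\bar\Lambda\Big\}\le\log E\Big\{e^{(p-1)\varrho^2/4}\frac{\bar\Lambda}S\Big\}=\log E_{\rm prior}\,e^{(p-1)\varrho^2/4}\le\log\sqrt2 .$$
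The last step holds because, under the prior, $\varrho$ is an average of $p-1$ independent signs.

The term $E\log\bar\Lambda$ is a Kullback–Leibler divergence, so it is nonnegative. By (A.15),
$$\frac{p-1}4E\varrho^2\le Cn\{s^2(E\varrho^2)^{1/2}+a^2E\varrho^2\}+1 .$$
Take $a=c_1(p/n)^{1/2}$, with $c_1\le c_0/8$ so small that $Cna^2\le(p-1)/8$. Solving the quadratic inequality gives
$$E\varrho^2\le C(n^2s^4/p^2+1/p).\tag{A.17}$$

*Step 4: conclusion.* Take $s^2=c_2p^{1/2}n^{-3/4}$, which is at most $c_2n^{-1/4}$. Lemma 5, (A.16) and (A.17) give
$$\mathrm{TV}(\bar P_0,\bar P_1)^2\le C\Big(\frac{n^3s^8}{p^2}+\frac{ns^4}p\Big)=C(c_2^4+c_2^2n^{-1/2}).$$
For $c_2$ small enough, depending on $\eta$, this is at most $\eta^2$, and (A.14) gives $|\tau_1-\tau_0|\ge c\,pn^{-5/4}$. This proves (i)–(iii).

For any estimator, the two Bayes risks sum to at least $|\tau_1-\tau_0|(1-\eta)$. This gives the term $pn^{-5/4}$ in the risk bound. For the term $n^{-1/2}$, take the constant propensity score $\bar\pi$, and compare Bernoulli treated outcomes with means $1/2\pm cn^{-1/2}$. That comparison is available within either one-link model. Theorem 2 follows, and combining these lower bounds with Theorem 1(a) proves Corollary 1. $\square$
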